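# Uncertain References and the Size of Tests for Dilation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Obradović and Ziegler (2024) use minimum resampling to test whether a binary classifier is a dilation. They prove uniform size control when the performance of the reference classifier is known, and conjecture that it persists when performance is only known to lie in a set. We disprove the conjecture. For compact sets, we derive the exact asymptotic size of the test, taking the worst case over the classes of distributions they allow. At a nominal level $\alpha<1/4$, the size is $\alpha$ if one point of the set is worst in both sensitivity and specificity, which reduces the hypothesis to one with known performance. Otherwise, the size exceeds $\sqrt\alpha$ and is at most $1/2$. Both bounds are sharp. The lower bound also holds for every other pointwise consistent critical value for their statistic.

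**Keywords:** Dilation, partial identification, asymptotic size, subvector inference, diagnostic tests.
**JEL Classification:** C12, C14, C15, D83.

## 1 Introduction

A diagnostic test is a *dilation* if each of its results turns the pre-test probability into a range of probabilities that contains it (Seidenfeld and Wasserman, 1993). Obradović and Ziegler (2024), henceforth OZ, show that this can happen when the test is evaluated against an imperfect reference. They test the null hypothesis of dilation by the minimum resampling method of Bugni et al. (2017), and prove uniform validity when the specificity and sensitivity of the reference are known.

These rates are seldom known exactly. Section 5.1 of OZ therefore lets them range over a set $\mathcal S$, minimizes the statistic over $\mathcal S$, and conjectures that validity is preserved.

In this paper, we determine how far their theorem extends. For compact $\mathcal S$, the conjecture holds if and only if $\mathcal S$ has a coordinatewise least element. In that case only the least element matters for the hypothesis. For every other compact set, the worst-case asymptotic size of a nominal 5% test exceeds 22.3%, however small the set is. The size can equal 50%.

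To see why, suppose that two candidate references, one less specific and one less sensitive, both make the classifier just barely a dilation. We call this a *tie*. The statistic then behaves like the smaller of two normal variables, and a consistent critical value adapts to this. At nearby null distributions, one candidate is ruled out by several standard errors. The statistic now behaves like a single normal variable, while the critical value is unchanged in the limit. If the two variables are independent and equally dispersed, the rejection probability approaches $\sqrt\alpha$. We show that every set without a least element has a tie at which they are *negatively* correlated, which is worse.

Subsection 1.1 discusses earlier work. Section 2 describes the test and defines ties. Section 3 contains the main results, and Section 4 gives a numerical example. Section 5 considers what valid tests can still achieve. Proofs are in the appendix.

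### 1.1 Related Literature

The moment inequalities come from Obradović (2024). A successor to OZ, Obradović and Ziegler (2026), replaces minimum resampling with a finite-sample valid test based on Berger and Boos (1994), and suggests treating an uncertain reference performance as a nuisance parameter. Our size results concern the 2024 statistic and do not call that test into question. Proposition 4(3) applies to every valid test.

Resampling is known to be fragile near points where a functional is only directionally differentiable (Dümbgen, 1993; Andrews and Guggenberger, 2010; Fang and Santos, 2019). The closest work is Loh (2026). He studies the penalized part of minimum resampling as an instance of the numerical delta method of Hong and Li (2018), a representation we also use. He proves pointwise exactness under general conditions and uniform validity under a uniform minorant condition. He also shows, in his Appendix F, that the two properties can conflict without such a condition.

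We claim no novelty for that qualitative conflict. Our contributions are the exact size of the full test in the dilation model with no minorant condition, the classification of compact sets $\mathcal S$, and the sharp gap between $\alpha$ and $\sqrt\alpha$. Subsection 5.1 also answers, within this model, the question of Kaido et al. (2022, footnote 4) whether the minorant condition can be relaxed.

## 2 The Test for Dilation

### 2.1 Baseline Assumptions

Let $t$ and $r$ be the binary results of the index and reference tests, and let $p_{jk}=P(t=j,r=k)$. Write

$$\rho=P(r=1),\qquad \tau=P(t=1),\qquad C=p_{11}p_{00}-p_{01}p_{10}=\operatorname{Cov}(t,r).$$

The reference has specificity $s_0$ and sensitivity $s_1$, with $s=(s_0,s_1)\in\mathcal S$. Its worst error rates are $a=\max_{\mathcal S}(1-s_0)$ and $b=\max_{\mathcal S}(1-s_1)$.

**Assumption 1.** *(Reference Performance) The set $\mathcal S\subset[0,1]^2$ is nonempty, compact and path-connected. It differs from $\{(1,1)\}$, and $a+b<1$.*

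Without $a+b<1$, no distribution satisfies the prevalence assumption of OZ. We say that $\mathcal S$ has a *least element* if $(1-a,1-b)\in\mathcal S$.

**Assumption 2.** *(Sampling) The observations $W_i=(t_i,r_i)$ are i.i.d. from a distribution that belongs, for some $\varepsilon>0$, to*

$$\mathcal P_\varepsilon=\{P:\ \text{all }p_{jk}\ge\varepsilon,\ \ a+\varepsilon\le\rho\le1-b-\varepsilon\}.$$

These are Assumptions 2′, 3′ and 4 of OZ, imposed for every $s\in\mathcal S$. Let $\mathcal P^\circ=\bigcup_\varepsilon\mathcal P_\varepsilon$. We maintain Assumptions 1 and 2 and $\alpha\in(0,1/2)$ throughout. We write $Pf=\mathbb E_Pf$, $v_+=\max\{v,0\}$, $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(1-\alpha)$.

### 2.2 The Procedure

Put $J_s=s_0+s_1-1$ and $\tilde r=(r-1+s_0)/J_s$. When the index test has sensitivity $u$ and specificity $1-u$, the moment functions of OZ are

$$\begin{aligned}
m_1&=(u-s_1)\tilde r+(1-t)r, & m_6&=(1-u-s_1)\tilde r+tr,\\
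m_2&=(u-1+s_1)\tilde r+(1-t)(1-r), & m_5&=(s_1-u)\tilde r+t(1-r),\\
m_3&=(u-1)\tilde r+1-t, & m_4&=t-u\tilde r,
\end{aligned}$$

and $m_7=t-u$. Let $\mathcal P_0$ be the set of $P\in\mathcal P^\circ$ for which some $(u,s)\in[0,1]\times\mathcal S$ gives $Pm_1,\dots,Pm_6\ge0$ and $Pm_7=0$. By Theorem 3 of OZ and the accompanying moment characterization, $t$ is a dilation exactly when $P\in\mathcal P_0$. This is the null hypothesis.

Let $\bar m_j$ and $\hat\sigma_j$ be the sample mean and standard deviation of $m_j$, and let $D(v)=\sum_{j\le6}(-v_j)_+^2+v_7^2$. The statistic is

$$T_n=\min_{u,s}Q_n(u,s),\qquad Q_n=D\big((\sqrt n\,\bar m_j/\hat\sigma_j)_{j\le7}\big).$$

Fix $\delta\ge0$ and any $\kappa_n\to\infty$ with $\kappa_n/\sqrt n\to0$. With independent standard normal multipliers $\zeta_i$, set

$$\nu_j=\frac1{\sqrt n}\sum_i\frac{m_j(W_i)-\bar m_j}{\hat\sigma_j}\zeta_i,\qquad \ell_j=\frac{\sqrt n\,\bar m_j}{\kappa_n\hat\sigma_j}.$$

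Let $\varphi_j=\infty$ if $j\le6$ and $\ell_j>1$, and $\varphi_j=0$ otherwise. Define

$$T_n^{DR}=\inf_{Q_n(u,s)\le T_n+\delta}D(\nu+\varphi),\qquad T_n^{PR}=\inf_{u,s}D(\nu+\ell).$$

The test rejects if $T_n>\hat c_n$, where $\hat c_n$ is the conditional $1-\alpha$ quantile of $\min\{T_n^{DR},T_n^{PR}\}$. Its value on samples with an empty cell is immaterial. Its *asymptotic size* is

$$\operatorname{AsySz}(\mathcal S)=\sup_{\varepsilon>0}\ \limsup_{n\to\infty}\ \operatorname{Sz}_{n,\varepsilon},\qquad \operatorname{Sz}_{n,\varepsilon}=\sup_{P\in\mathcal P_0\cap\mathcal P_\varepsilon}P(T_n>\hat c_n).$$

The conjecture states that $\operatorname{AsySz}(\mathcal S)\le\alpha$.

**Remark 1.** *The display defining $Q_n$ in OZ omits the factor $\sqrt n$, which we include as in Bugni et al. (2017). OZ take $\kappa_n=\sqrt{\ln n}$ and $\delta=10^{-4}$. They also add $10^{-6}$ to $\hat c_n$. Section 4 shows that this does not rescue the conjecture.*

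### 2.3 Ties

For $P\in\mathcal P^\circ$ and $s\in\mathcal S$, put

$$x=\rho-1+s_0\in(0,\rho],\qquad w=s_1-\rho\in(0,1-\rho].$$

The implied prevalence is $\mu_s=x/J_s\in(0,1)$. Define

$$H(P,s)=\frac{p_{01}}x+\frac{p_{10}}w,$$

$$g(P,s)=xw(1-H)=(p_{11}-1+s_0)(p_{00}-1+s_1)-p_{01}p_{10}.$$

Replacing $(t,u)$ by $(1-t,1-u)$ changes the sign of $C$. It swaps $m_1,m_2,m_3$ with $m_6,m_5,m_4$ and negates $m_7$. The null hypothesis and the test are unchanged, so it suffices to study $C\ge0$. The next lemma is a rearrangement of the inequalities in Proposition 3 of OZ.

**Lemma 1.** *Let $P\in\mathcal P^\circ$ and $u=\tau$. Then $Pm_1=-g(P,s)/J_s$, and the following hold.*

1. *If $C>0$, then $Pm_2,\dots,Pm_6>0$ for all $s$. Hence $P\in\mathcal P_0$ if and only if $\max_{\mathcal S}H\ge1$.*
2. *If $C=0$, all six inequalities are strict for every $s\ne(1,1)$.*
3. *If $\max_{\mathcal S}H\le1$, then $C>0$.*

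**Definition 1.** *The* frontier *is $\mathcal F=\{P\in\mathcal P^\circ:\max_{\mathcal S}H(P,\cdot)=1\}$. For $P\in\mathcal F$, the* binding set *is $B=\{s\in\mathcal S:H(P,s)=1\}$. We call $P$ a* tie *if $B$ has more than one point.*

**Lemma 2.** *Fix $\rho\in(a,1-b)$ and $\beta_0,\beta_1>0$, and let $K=\max_{\mathcal S}(\beta_0/x+\beta_1/w)$. The distribution with $P(r=1)=\rho$, $p_{01}=\beta_0/K$ and $p_{10}=\beta_1/K$ lies in $\mathcal F$. Its binding set is the set of maximizers.*

## 3 Asymptotic Size

### 3.1 An Exact Formula

Fix $P\in\mathcal F$ and order the cells as $(11,00,01,10)$. The gradient of $g(\cdot,s)$ at $P$ is

$$\psi_s=(U,\ V,\ -p_{10},\ -p_{01}),\qquad U=w-p_{10},\quad V=x-p_{01}.$$

We also view $\psi_s$ as a function of $(t,r)$. On $\mathbb V=\{d\in\mathbb R^4:\sum d_{jk}=0\}$, define

$$L_s(d)=\frac{\psi_s\cdot d}{J_s\omega_s},\qquad \omega_s^2=\operatorname{Var}m_1(\tau,s)+\mu_s^2\operatorname{Var}t,\qquad M(d)=\min_{s\in B}L_s(d).$$

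Let $Z\sim N(0,\Sigma(P))$, where $\Sigma(P)=\operatorname{diag}(p)-pp'$. Put $\lambda_s=\operatorname{Var}L_s(Z)$ and $\bar\lambda=\max_B\lambda_s$. Let $q$ be the $1-\alpha$ quantile of $M(Z)$.

At each fixed distribution, the test behaves as intended.

**Proposition 1.** *Under fixed $P\in\mathcal F$, $T_n\Rightarrow M(Z)_+^2$ and $\hat c_n\to q_+^2$ in probability. Under every fixed $P\in\mathcal P_0$, $\limsup_nP(T_n>\hat c_n)\le\alpha$.*

Call a possibly randomized critical value *pointwise consistent* if it converges in probability to $q_+^2$ under every $P\in\mathcal F$. The next result shows how large a critical value needs to be.

**Proposition 2.** *Let $P\in\mathcal F\cap\operatorname{int}\mathcal P_\varepsilon$. Suppose that a critical value satisfies $c_n\le c+o_P(1)$ under $P$, for a constant $c\ge0$. Then*

$$\liminf_n\ \sup_{P'\in\mathcal P_0\cap\mathcal P_\varepsilon}P'(T_n>c_n)\ \ge\ \bar\Phi\Big(\sqrt{c/\bar\lambda}\Big).$$

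For minimum resampling, this bound gives the exact size. Define

$$A(P)=\bar\Phi\big(q_+/\sqrt{\bar\lambda}\big).$$

**Theorem 1.** *For every $\varepsilon>0$, with $\sup\emptyset=0$,*

$$\sup_{\mathcal F\cap\operatorname{int}\mathcal P_\varepsilon}A\ \le\ \liminf_n\operatorname{Sz}_{n,\varepsilon}\ \le\ \limsup_n\operatorname{Sz}_{n,\varepsilon}\ \le\ \sup_{\mathcal F\cap\mathcal P_\varepsilon}A.$$

*Hence $\operatorname{AsySz}(\mathcal S)=\sup_{\mathcal F}A$. Moreover, $A(P)=\alpha$ if $P$ is not a tie, and $\alpha<A(P)\le1/2$ if it is.*

### 3.2 The Gap Between $\alpha$ and $\sqrt\alpha$

Let $Y,Y'$ be jointly standard normal with correlation $\gamma\in(-1,1)$. Let $z(\gamma)$ be the $1-\alpha$ quantile of $\min\{Y,Y'\}$, and put $\Lambda(\gamma)=\bar\Phi(z(\gamma)_+)$.

The derivative of $\Pr(Y>v,Y'>v)$ in $\gamma$ is the joint density at $(v,v)$ (Plackett, 1954). Thus $z(\cdot)$ is continuous and strictly increasing. Since $\Pr(Y>0,Y'>0)=\arccos(-\gamma)/2\pi$, we have

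$$\Lambda(0)=\min\{\sqrt\alpha,\tfrac12\},\qquad \Lambda(\gamma)=\tfrac12\iff-\gamma\ge\cos2\pi\alpha. \tag{1}$$

**Theorem 2.** *Maintain Assumptions 1 and 2.*

1. *If $\mathcal S$ has a least element, then $\operatorname{AsySz}(\mathcal S)=\alpha$.*
2. *Otherwise $a,b>0$, and*
$$\Lambda\left(-\sqrt{\frac{ab}{(1-a)(1-b)}}\right)\le\operatorname{AsySz}(\mathcal S)\le\frac12 .$$
*The lower bound exceeds $\sqrt\alpha$ if $\alpha<1/4$, and equals $1/2$ if $\alpha\ge1/4$. It remains true when $\hat c_n$ is replaced by any pointwise consistent critical value.*

Rectangles fall under the first case. Disks and downward-sloping segments fall under the second. Because $H$ decreases in both coordinates of $s$, the null hypothesis in the first case is the one with $s$ known to equal the least element.

### 3.3 Sharpness

Suppose that the researcher only assumes a lower bound on the Youden index of the reference:

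$$\mathcal S_J=\{s\in[0,1]^2:s_0+s_1-1\ge J\},\qquad J\in(\tfrac12,1).$$

**Theorem 3.** *Let $\alpha<1/4$. Then $\operatorname{AsySz}(\mathcal S_J)=1/2$ whenever $J\le1/(1+\cos2\pi\alpha)$, and*

$$\lim_{J\uparrow1}\operatorname{AsySz}(\mathcal S_J)=\sqrt\alpha .$$

Neither $\sqrt\alpha$ nor $1/2$ can therefore be improved in Theorem 2.

## 4 A Numerical Example

The proof of Theorem 2 uses distributions with a small cell probability, but the failure does not require one. Take $\mathcal S_{2/3}$ and the distribution in Table 1. The implied prevalence lies in $[1/4,3/4]$ for every $s\in\mathcal S_{2/3}$.

*Table 1: A tie for $\mathcal S_{2/3}$.*

| | $r=0$ | $r=1$ |
|---|---|---|
| $t=0$ | $3/8$ | $1/8$ |
| $t=1$ | $1/8$ | $3/8$ |

The convex function $H$ equals one at the vertices $s=(2/3,1)$ and $s'=(1,2/3)$, and is smaller elsewhere in the triangle. The gradients are

$$24\psi_s=(9,1,-3,-3),\qquad 24\psi_{s'}=(1,9,-3,-3).$$

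Each vector has mean $3$ and second moment $33$ under $P$, and their product has mean $9$. So $L_s(Z)$ and $L_{s'}(Z)$ are independent. Equation (3) in the appendix gives $\lambda_s=6/11$ and $\lambda_{s'}=2/5$. For $\alpha<1/4$ it follows that $A(P)=\bar\Phi(v)$, where

$$\bar\Phi(v)\,\bar\Phi\big(v\sqrt{15/11}\big)=\alpha .$$

At $\alpha=5\%$, we obtain $v\approx0.70$ and $A(P)\approx24\%$. This bounds the limiting size on $\mathcal P_\varepsilon$ from below for every $\varepsilon<1/8$. Adding $10^{-6}$ to $\hat c_n$ changes the bound in Proposition 2 by less than $10^{-5}$.

## 5 Extensions and Discussion

### 5.1 The minorant condition

The condition that OZ could not verify requires the population criterion to grow at least quadratically in the distance from its zero set. On a fixed class $\mathcal P_\varepsilon$, this condition can fail without harming validity.

**Proposition 3.** *Fix $\varepsilon>0$, and let $\mathcal S$ be a closed disk of radius $R_0\in(0,\varepsilon^2/2)$. Then $\limsup_n\operatorname{Sz}_{n,\varepsilon}\le\alpha$, although quadratic growth fails at every $P\in\mathcal F\cap\mathcal P_\varepsilon$.*

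By Theorem 2, the same disk leads to over-rejection once $\varepsilon$ is small enough.

### 5.2 What valid tests can achieve

Validity is easy to restore, but it has a cost at ties.

**Proposition 4.**

1. *For every $\mathcal S$, rejecting when $T_n>z^2$ has asymptotic size at most $\alpha$.*
2. *Suppose that $\mathcal S$ has no least element and that $c_n$ converges in probability to a finite constant under each $P\in\mathcal F$. If rejecting when $T_n>c_n$ has asymptotic size at most $\alpha$, then its limiting rejection probability is below $\alpha^2$ at some $P\in\mathcal F$.*
3. *For each tie $P$ there is a $K<\infty$ with the following property. Any sequence of tests with asymptotic size at most $\alpha$ has limiting power at most $\alpha+K\|d\|^2$ against $P+d/\sqrt n$, for all $d\in\mathbb V$ with $\|d\|\le1$.*

Part 1 follows the intersection–union principle (Berger, 1982), and part 3 is in the spirit of Lehmann (1952) and Hirano and Porter (2012). By comparison, when $B=\{s\}$, minimum resampling has limiting power $\bar\Phi(z-L_s(d)/\sqrt{\lambda_s})$. This exceeds $\alpha$ at first order in $L_s(d)$.

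### 5.3 Implications for practice

The applications in OZ use a known $s$ and are unaffected. Separate ranges for sensitivity and specificity are also safe. A bound on total error calls for a different procedure, such as the one in Proposition 4(1).

Our results are asymptotic, and we provide no finite-sample rates. Because $\sqrt{\ln n}$ grows slowly, the distortion in small samples may be far below its limit.

## A Proofs for Section 2

*Proof of Lemma 1.* The equality $Pm_7=0$ forces $u=\tau$. Write $\mu=\mu_s=P\tilde r$. At $u=\tau$,

$$\begin{aligned}Pm_2&=(s_1-p_{01})\mu+p_{00}(1-\mu), & Pm_3&=(1-\tau)(1-\mu),\\ Pm_5&=(s_1-p_{11})\mu+p_{10}(1-\mu), & Pm_4&=\tau(1-\mu).\end{aligned}$$

All four are positive because $s_1>\rho$. The other two are

$$Pm_1=\frac{xw}{J_s}(H-1),\qquad Pm_6=\frac{xw}{J_s}\Big(\frac{p_{11}}x+\frac{p_{00}}w-1\Big).$$

Since $x\le\rho$ and $w\le1-\rho$,

$$H\ge1-\frac C{\rho(1-\rho)},\qquad \frac{p_{11}}x+\frac{p_{00}}w\ge1+\frac C{\rho(1-\rho)}.$$

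Both inequalities are strict when $s\ne(1,1)$, and $\mathcal S$ contains such a point. The three claims follow. ∎

*Proof of Lemma 2.* By construction, $\max_{\mathcal S}H=1$. Hence $p_{01}<x\le\rho$ and $p_{10}<w\le1-\rho$, so all four cells are positive. ∎

## B Proofs for Section 3

Fix $P\in\mathcal F$. Each $m_j$ is nonconstant on $\{0,1\}^2$. By compactness, the standard deviations $\sigma_{R,j}(u,s)$ and prevalences $\mu_s(R)$ are bounded above and away from zero, uniformly over $(u,s)$ and distributions $R$ near $P$.

Differentiating the identity $Pm_1(\tau,s)=-g(P,s)/J_s$ in $P$ gives

$$-d\cdot\big(m_1(\tau,s)+\mu_st\big)=\psi_s\cdot d/J_s\qquad(d\in\mathbb V). \tag{2}$$

### B.1 The limit variables

**Lemma B1.**

1. *The distribution function of $M(Z)$ is continuous and strictly increasing.*
2. *For distinct $s,s'\in B$, the forms $L_s$ and $L_{s'}$ are linearly independent.*
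3. *For $s\in B$, we have $\lambda_s=\operatorname{Var}(\psi_s)/(J_s\omega_s)^2<1$, and*
$$\omega_s^2=\operatorname{Var}(\psi_s)/J_s^2+2p_{01}(C/J_s+\mu_s\tau). \tag{3}$$
4. *There are $s^*\in B$ and $v\in\mathbb V$ such that $\lambda_{s^*}=\bar\lambda$ and $L_{s^*}(v)=0<L_s(v)$ for all $s\in B\setminus\{s^*\}$.*

*Proof.* Let $e=(1,0,-1,0)$ and $e'=(0,1,0,-1)$. Then $\psi_s\cdot e=w>0$ and $\psi_s\cdot e'=x>0$.

(1) The function $M$ is continuous, and it increases strictly from $-\infty$ to $\infty$ along every line parallel to $e$. The claim follows because $Z$ has a positive density on $\mathbb V$.

(2) Together with $H=1$, the ratio $x/w$ determines $s$. Distinct points of $B$ therefore have distinct ratios $L_s(e')/L_s(e)$.

(3) We have $\operatorname{Cov}(m_1,t)=(\tau-s_1)C/J_s-p_{01}\tau$. On $B$, the equality $Pm_1=0$ reads $\mu_s(s_1-\tau)=p_{01}$. Hence $\mu_s\operatorname{Cov}(m_1,t)=-p_{01}(C/J_s+\mu_s\tau)$. Expanding $\operatorname{Var}(m_1+\mu_st)$ and using (2) gives (3). Since $C>0$, it follows that $\lambda_s<1$.

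(4) On $B$ we have $U,V>0$ and $UV=p_{01}p_{10}$, so $U$ determines $s$.

Suppose first that $p_{01}\ne p_{10}$. Let $s^*$ maximize $\lambda_s$ on $B$, and let $U_*$ be its value of $U$. Set $v_{11}=1$ and $v_{00}=U_*^2/(p_{01}p_{10})$. Choose $v_{01}$ and $v_{10}$ to solve

$$p_{10}v_{01}+p_{01}v_{10}=2U_*,\qquad v_{01}+v_{10}=-v_{11}-v_{00}.$$

Then $\psi_s\cdot v=(U-U_*)^2/U$ on $B$, as required.

Now suppose that $p_{01}=p_{10}=p$. For $v\in\mathbb V$,

$$\psi_s\cdot v=J_s\{(1-\mu_s)v_{11}+\mu_sv_{00}\},$$

and $v_{11},v_{00}$ can be chosen freely. As $\mu_s$ is one-to-one on $B$, a suitable $v$ exists for the point with the largest $\mu_s$ and for the point with the smallest. It remains to show that one of them maximizes $\lambda_s$.

Here $\tau=\rho$, and $m_1=\mu_sr-tr$ up to a constant. On $B$ we also have $p=J_s\mu_s(1-\mu_s)$. With $y=1/\mu_s>1$, equation (3) becomes

$$1-\lambda_s=\frac{2\{(C+p\rho)y-C\}}{\operatorname{Var}(r-y\,tr)+\operatorname{Var}t}.$$

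The numerator is positive and affine in $y$, and the denominator is positive and convex. The ratio is therefore quasi-concave, so its minimum over $B$ is attained at an extreme value of $y$. ∎

### B.2 The statistic and the critical value

For distributions $R,R'$ near $P$, put $\Delta(R,s)=g(R,s)/J_s$ and

$$F(R,R')=\min_{u,s}D\big((Rm_j/\sigma_{R',j})_{j\le7}\big),\qquad G(R)=\min_{s\in\mathcal S}\Delta(R,s)/\omega_s.$$

The weights $\omega_s$ are always evaluated at $P$. Note that $G(P)=0$.

**Lemma B2.** *As $R,R'\to P$, we have $\sqrt{F(R,R')}=(1+o(1))\,G(R)_+$. In particular, near $P$, $F(R,R')>0$ if and only if $G(R)>0$.*

*Proof.* Let $v=u-R(t=1)$ and $\mu=\mu_s(R)$. Then $Rm_1=-\Delta+\mu v$ and $Rm_7=-v$. For positive constants $\sigma_1,\sigma_7$,

$$\min_v\Big\{\frac{(\Delta-\mu v)_+^2}{\sigma_1^2}+\frac{v^2}{\sigma_7^2}\Big\}=\frac{\Delta_+^2}{\sigma_1^2+\mu^2\sigma_7^2}, \tag{4}$$

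and the minimizer lies in $[0,\Delta_+/\mu]$. We apply this with $\sigma_j=\sigma_{P,j}(\tau,s)$. If $v\to0$, then $\sigma_{R',j}(u,s)/\sigma_j\to1$ and $\mu/\mu_s\to1$, uniformly in $s$.

For the upper bound, let $s$ attain $G(R)$ and let $v$ attain (4). Since $G(R)\to0$, we have $v\to0$. Moments 2 to 6 are then positive by Lemma 1. Thus $F\le(1+o(1))G(R)_+^2$, which tends to zero.

For the lower bound, take a minimizer in the definition of $F$. Its seventh term forces $v\to0$. Dropping terms 2 to 6 and applying (4) gives $F\ge(1-o(1))G(R)_+^2$. ∎

We also need two expansions. Let $R_n\to P$ and $h_n\downarrow0$. Uniformly over bounded $d\in\mathbb V$,

$$G(R_n+h_nd)\ge G(R_n)+h_nM(d)-o(h_n),\qquad G(P+h_nd)=h_nM(d)+o(h_n). \tag{5}$$

Indeed, $g$ is quadratic in $R$, so uniformly in $s$,

$$\Delta(R_n+h_nd,s)/\omega_s=\Delta(R_n,s)/\omega_s+h_nL_s(d)+o(h_n).$$

Minimizers of the left side approach $B$, which gives the inequality. Taking $R_n=P$ and evaluating at points of $B$ then gives the equality.

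Both $T_n$ and $\hat c_n$ are functions of $n$ and the empirical distribution $\hat P_n$. We can thus study them along deterministic sequences. The next lemma holds equally along subsequences.

**Lemma B3.** *Let $\hat P_n\to P$.*

1. *If $\sqrt n\,G(\hat P_n)$ is bounded, then $\liminf\hat c_n\ge q_+^2$.*
2. *If $\sqrt n(\hat P_n-P)$ is bounded, then $\hat c_n\to q_+^2$.*

*Proof.* By (5), the hypothesis of part 2 implies that of part 1. Conditionally on the data, we may write $\nu_j=\xi_n\cdot m_j/\hat\sigma_j$, where $\xi_n=\Sigma(\hat P_n)^{1/2}\xi$ and $\xi$ is standard normal. Fix $\xi$, so that $\xi_n\to Z^*=\Sigma(P)^{1/2}\xi$. With $h_n=\kappa_n/\sqrt n$,

$$T_n=nF(\hat P_n,\hat P_n),\qquad T_n^{PR}=h_n^{-2}F(\hat P_n+h_n\xi_n,\hat P_n).$$

Since $G(\hat P_n)/h_n\to0$, Lemma B2 and (5) give $\liminf T_n^{PR}\ge M(Z^*)_+^2$. In part 2 we also have $(\hat P_n-P)/h_n\to0$, and so $T_n^{PR}\to M(Z^*)_+^2$.

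Next, $T_n$ is bounded by Lemma B2. Consider any $(u,s)$ with $Q_n(u,s)\le T_n+\delta$. The estimates below are uniform over such points.

The seventh term of $Q_n$ gives $u-\hat P_n(t=1)=O(n^{-1/2})$. The first term then gives $\Delta(\hat P_n,s)\le O(n^{-1/2})$, so $s$ approaches $B$. We also have $\Delta(\hat P_n,s)\ge\omega_sG(\hat P_n)\ge-O(n^{-1/2})$. Hence $\ell_1=O(1/\kappa_n)$, and eventually $\varphi_1=0$. By Cauchy–Schwarz and (2),

$$D(\nu+\varphi)\ge(-\nu_1)_+^2+\nu_7^2\ge\frac{(-\hat\sigma_1\nu_1-\mu_s\hat\sigma_7\nu_7)_+^2}{\hat\sigma_1^2+\mu_s^2\hat\sigma_7^2}=L_s(Z^*)_+^2+o(1).$$

Thus $\liminf T_n^{DR}\ge M(Z^*)_+^2$.

For every $\xi$, the minimum of the two resampled statistics therefore has lower limit at least $M(Z^*)_+^2$, and in part 2 it converges to this value. By Lemma B1(1),

$$\Pr(M(Z^*)_+^2>c)>\alpha\ \text{ for }0\le c<q_+^2,\qquad \Pr(M(Z^*)_+^2<c)>1-\alpha\ \text{ for }c>q_+^2.$$

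Fatou's lemma gives both claims. ∎

### B.3 Proofs of Propositions 1 and 2 and Theorem 1

Under any sequence $P_n\to P$, we have $\sqrt n(\hat P_n-P_n)\Rightarrow Z$. By Skorokhod's representation, we take this convergence to be almost sure. For $P_n=P+d/\sqrt n$, Lemma B2 and (5) then give

$$\sqrt{T_n}\to M(Z+d)_+. \tag{6}$$

*Proof of Proposition 1.* The first two claims are (6) with $d=0$ and Lemma B3(2). If the test rejects infinitely often, then $G(\hat P_n)>0$ along those $n$, and $M(Z)\ge q_+$. This event has probability at most $\alpha$.

At any other $P\in\mathcal P_0$ with $C\ge0$, Lemma 1 supplies an $s$ at which all six inequalities are strict. Taking $u=\hat P_n(t=1)$ shows that $T_n=0$ with probability tending to one. The case $C<0$ is symmetric. ∎

*Proof of Proposition 2.* Let $M(d)<0$. By (5) and Lemma 1, $P_n=P+d/\sqrt n$ eventually lies in $\mathcal P_0\cap\mathcal P_\varepsilon$. The laws of the samples under $P_n$ are contiguous to those under $P$, so $c_n\le c+o_{P_n}(1)$. By (6), the lower limit in the proposition is at least $\Pr(M(Z+d)>\sqrt c)$.

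Take $s^*$ and $v$ from Lemma B1(4), and set $d_k=kv-e/k$. Then $M(d_k)\le L_{s^*}(d_k)<0$. For fixed $Z$, any minimizer $s_k$ in $M(Z+d_k)$ has $kL_{s_k}(v)$ bounded. By compactness $s_k\to s^*$, and so $M(Z+d_k)\to L_{s^*}(Z)$. Letting $k\to\infty$ gives the bound $\Pr(L_{s^*}(Z)>\sqrt c)=\bar\Phi(\sqrt{c/\bar\lambda})$. ∎

*Proof of Theorem 1.* The lower bound follows from Propositions 1 and 2.

For the upper bound, take any sequence $P_n\in\mathcal P_0\cap\mathcal P_\varepsilon$. By compactness and symmetry, we may pass to a subsequence with $P_n\to P\in\mathcal P_\varepsilon$ and $C\ge0$. If $C=0$ or $\min_sg(P,s)<0$, then $T_n=0$ with probability tending to one, as above.

Otherwise $C>0$, so for large $n$ there is an $s_n$ with $g(P_n,s_n)\le0$. It follows that $P\in\mathcal F$. Along a further subsequence, $s_n$ converges to some $s\in B$. Evaluating at $s_n$ gives

$$\sqrt n\,G(\hat P_n)\le L_s(Z)+o(1). \tag{7}$$

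Consider an outcome on which the test rejects infinitely often. Along those $n$ we have $T_n>0$, so $G(\hat P_n)>0$. By (7), $\sqrt n\,G(\hat P_n)$ is bounded there, and Lemma B3(1) applies. Lemma B2 and (7) now give $L_s(Z)\ge q_+$. Hence

$$\limsup P_n(T_n>\hat c_n)\le\Pr(L_s(Z)\ge q_+)\le A(P).$$

Every $P\in\mathcal F$ is interior to some $\mathcal P_\varepsilon$, which yields the formula for $\operatorname{AsySz}$.

If $B$ is a singleton, then $q=z\sqrt{\bar\lambda}$ and $A(P)=\alpha$. At a tie, take a maximizer of $\lambda_s$ and any other point of $B$. Lemma B1(2) gives $\Pr(M(Z)>z\sqrt{\bar\lambda})<\alpha$. Thus $q<z\sqrt{\bar\lambda}$ and $A(P)>\alpha$. Finally, $A\le1/2$ by definition. ∎

### B.4 Proof of Theorem 2

The function $H$ is strictly decreasing in both coordinates of $s$. A least element is therefore the only binding point at every $P\in\mathcal F$. Since $\mathcal F\ne\emptyset$ by Lemma 2, part 1 follows from Theorem 1.

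For part 2, let $s,s'\in B$ be distinct. Let $Y,Y'$ be the standardized versions of $L_s(Z),L_{s'}(Z)$. Their correlation is $\gamma=\operatorname{Corr}(\psi_s,\psi_{s'})$. Since $M(Z)_+\le\sqrt{\bar\lambda}\min\{Y,Y'\}_+$, we have

$$A(P)\ge\Lambda(\gamma). \tag{8}$$

We now construct ties for which $\gamma$ approaches the value in the theorem.

*Step 1: existence of ties.* As $(1-a,1-b)\notin\mathcal S$, there is a $\delta_0>0$ such that no point of $\mathcal S$ has both $s_0\le1-a+\delta_0$ and $s_1\le1-b+\delta_0$. Put

$$\mathcal S^-=\{s\in\mathcal S:s_0\le1-a+\delta_0\},\qquad \mathcal S^+=\{s\in\mathcal S:s_0\ge1-a+\delta_0\}.$$

The first set contains the points with $s_0=1-a$, and all its points have $s_1>1-b+\delta_0$. The second contains the points with $s_1=1-b$. In particular, $a,b>0$.

For small $\eta>0$, set $\rho=a+\eta$ and

$$f^\pm(\beta)=\max_{\mathcal S^\pm}\Big(\frac{\beta\eta}x+\frac1w\Big).$$

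We have $f^-(0)<f^+(0)=1/(1-a-b-\eta)$. The maximum of $\eta/x$ is one on $\mathcal S^-$ and at most $\eta/(\eta+\delta_0)$ on $\mathcal S^+$. Hence $f^->f^+$ for large $\beta$. By continuity, $f^-(\beta)=f^+(\beta)=K$ for some $\beta>0$.

Lemma 2 now gives $P_\eta\in\mathcal F$ with $p_{01}=\beta\eta/K$ and $p_{10}=1/K$. It has binding points $s\in\mathcal S^-$ and $s'\in\mathcal S^+$.

*Step 2: the correlation.* We have

$$\beta\le K,\qquad \frac1{1-a-b-\eta}\le K\le\frac{\beta\eta}{\delta_0}+\frac1{1-a-b-\eta}.$$

As $\eta\downarrow0$, it follows that $\beta$ stays bounded and $K\to1/(1-a-b)$. Therefore

$$(p_{11},p_{00},p_{01},p_{10})\to(a,\ b,\ 0,\ 1-a-b).$$

At both binding points, $UV=p_{01}p_{10}\to0$. At $s$ we have $U=s_1-1+p_{00}\ge\delta_0-o(1)$, so $V\to0$. At $s'$ we have $V=s_0'-1+p_{11}\ge\delta_0-o(1)$, so $U\to0$. In particular, $s\ne s'$ for small $\eta$.

Both gradients are bounded on cell $01$, whose probability vanishes. Both equal $-p_{01}\to0$ on cell $10$. Thus, in $L^2(P_\eta)$,

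$$\psi_s=U\,\mathbf 1\{t=r=1\}+o(1),\qquad \psi_{s'}=V\,\mathbf 1\{t=r=0\}+o(1).$$

The two coefficients are bounded away from zero, so

$$\operatorname{Corr}(\psi_s,\psi_{s'})\to-\sqrt{\frac{ab}{(1-a)(1-b)}}\in(-1,0). \tag{9}$$

The lower bound follows from (8), (9), continuity of $\Lambda$ and Proposition 2. This argument applies to any pointwise consistent critical value. The comparisons with $\sqrt\alpha$ and $1/2$ follow from (1) and strict monotonicity of $z(\cdot)$. The upper bound is in Theorem 1. ∎

### B.5 Proof of Theorem 3

Here $a=b=1-J$, so Theorem 2 gives the lower bound $\Lambda(-a/J)$. By (1), this proves the first claim and shows that the size always exceeds $\sqrt\alpha$. It remains to bound $A$ from above as $a\downarrow0$, uniformly over ties.

The function $H$ is strictly convex and strictly decreasing on the triangle $\mathcal S_J$. At a tie, $B$ therefore consists of $s=(J,1)$ and $s'=(1,J)$. Solving $H(P,s)=H(P,s')=1$ gives

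$$p_{01}=\frac{\rho(\rho-a)}J,\qquad p_{10}=\frac{(1-\rho)(1-\rho-a)}J,\qquad p_{11}=p_{00}=p=\frac{\rho(1-\rho)}J.$$

Since $\rho\in(a,1-a)$, we have $p\in(a,1/(4J)]$.

*Step 1: the correlation.* The two gradients are $\Psi\pm\frac a2(1,-1,0,0)$, where

$$\Psi=(p-\tfrac a2,\ p-\tfrac a2,\ -p_{10},\ -p_{01}).$$

The two summands are uncorrelated because $p_{11}=p_{00}$. Hence $\psi_s$ and $\psi_{s'}$ have equal variances. The second summand has variance $a^2p/2$. Conditioning on the indicator of $t=r$ gives

$$\operatorname{Var}\Psi\ge\tfrac p2(1-2p)(2p-a)^2.$$

The function $(1-2p)(2p-a)^2$ is log-concave on $[a,1/(4J)]$. It equals $(1-2a)a^2$ at the left endpoint, and its value at the right endpoint tends to $1/8$. For small $a$, it is therefore at least $(1-2a)a^2$ throughout. Consequently,

$$\operatorname{Corr}(\psi_s,\psi_{s'})\ge\frac{(1-2a)-1}{(1-2a)+1}=-\frac aJ.$$

*Step 2: the scales.* We have $\mu_{s'}-\mu_s=a/J$. By (3),

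$$0\le\omega_{s'}^2-\omega_s^2=2p_{01}\tau a/J.$$

If $\mu_s\ge\sqrt a$, then (3) bounds this difference by $\omega_s^2\sqrt a/J$.

If $\mu_s<\sqrt a$, then $\rho\le2\sqrt a$. For small $a$, this gives $p_{01}\le1/4$ and $p_{10}\ge1/2$. Comparing the values of $\psi_s$ on cells $01$ and $10$,

$$\omega_s^2\ge\operatorname{Var}\psi_s\ge p_{01}p_{10}(p_{10}-p_{01})^2\ge p_{01}/32.$$

The difference is then at most $64\,\omega_s^2a/J$. Hence $\lambda_{s'}\le\lambda_s$ and $\lambda_{s'}/\lambda_s\to1$, uniformly over ties.

Finally, $M(Z)_+\ge\sqrt{\lambda_{s'}}\min\{Y,Y'\}_+$. The two steps give

$$A(P)\le\bar\Phi\Big(\sqrt{\lambda_{s'}/\lambda_s}\ z(-a/J)_+\Big)\to\Lambda(0)=\sqrt\alpha,$$

uniformly over ties. Theorem 1 completes the proof. ∎

## C Proofs for Section 5

*Proof of Proposition 3.* Let $P\in\mathcal F\cap\mathcal P_\varepsilon$. On the disk, $x,w\ge\varepsilon$ and $H\le1$. The Hessian of $H$ in $s$ is thus at most $2/\varepsilon^2$ times the identity.

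At $s\in B$ we have $(x,w)\cdot\nabla H=-1$ and $x+w\le1$, so $\|\nabla H\|\ge1$. Hence $s$ lies on the circle, and $\nabla H$ is an outward normal there. For every $s'$ in the disk,

$$H(P,s')\le1-\tfrac12\big(R_0^{-1}-2\varepsilon^{-2}\big)\|s'-s\|^2.$$

So $B=\{s\}$, and Theorem 1 gives validity.

The population criterion vanishes only at $(\tau,s)$. Along the circle, $1-H(P,s')=O(\|s'-s\|^2)$. The criterion at $(\tau,s')$ is therefore $O(\|s'-s\|^4)$, and quadratic growth fails. ∎

*Proof of Proposition 4.* (1) Repeat the upper bound argument for Theorem 1. By (7), rejection infinitely often implies $L_s(Z)\ge z$. This event has probability at most $\alpha$ because $\lambda_s<1$.

(2) By (9), there is a tie with two negatively correlated binding points. Let $c$ be the limit of $c_n$ there. Proposition 2 forces $c\ge z^2\bar\lambda$. By (6), the limiting rejection probability at this tie is at most $\Pr(Y\ge z,Y'\ge z)<\alpha^2$.

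(3) Let $d\ne0$, since $P$ itself is in the null. Take distinct $s,s'\in B$. By Lemma B1(2), there is a $v_0\in\mathbb V$ with $L_s(v_0)=-1$ and $L_{s'}(v_0)=1$. Put $v=k\|d\|v_0$, where $k$ exceeds the norms of both forms. Then $M(d\pm v)<0$. The distributions $P+(d\pm v)/\sqrt n$ therefore eventually lie in $\mathcal P_0\cap\mathcal P_\varepsilon$, for some fixed $\varepsilon$.

Let $X_\pm$ be their sample likelihood ratios against $P_n=P+d/\sqrt n$, and let $\chi=\sum_{j,l}v_{jl}^2/P_n(j,l)$. Then

$$\mathbb E_{P_n}(X_++X_--2)^2=2(1+\chi/n)^n+2(1-\chi/n)^n-4\le4(\cosh\chi-1).$$

By Cauchy–Schwarz, the power of any test at $P_n$ exceeds the average of its two null rejection probabilities by at most $\sqrt{\cosh\chi-1}$. For large $n$, $\chi$ is at most a constant depending on $P$ times $\|d\|^2$. The claim follows. ∎
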